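# Whole-Network Release with Node Differential Privacy: Optimal Accuracy without a Hold-out Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GRAND mechanism of Liu, Bi and Li releases a network under node differential privacy and asymptotically preserves its latent distribution and motif densities. It needs a hold-out set of nodes that are neither protected nor released, and its utility theorems give no rates. We remove the hold-out set and quantify the attainable accuracy. For dense random dot product graphs and inner product latent space models of fixed dimension $d$, we give a polynomial-time mechanism that is $\varepsilon$-differentially private for all $N$ nodes and releases an $N$-node network.

The latent distribution function is preserved to order $(N\varepsilon)^{-1/2}$, which for fixed $\varepsilon$ is the optimal rate even without privacy. When edge probabilities are bounded away from 0 and 1, every motif density is preserved to order $1/(N\varepsilon)$, which is optimal. If also $d\ge2$, subnetworks on up to $(N\varepsilon)^{2/(d+2)}/\log^4N$ nodes have asymptotically the correct law in total variation. No node-private mechanism achieves this for sizes of larger order than $(N\varepsilon)^{2/(d+2)}$.

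## 1 Introduction

Contact, referral and collaboration networks are valuable to share and hard to share safely, because one person's record is spread over the records of everyone linked to them. Differential privacy (Dwork et al., 2006) gives a precise standard for such sharing. Its node-level version requires the output to be insensitive to all the connections of any one individual.

Most node-private methods publish a few prespecified statistics. Liu, Bi and Li (2025) proposed GRAND, which publishes a network. Their main theorems show that, under a latent space model, the empirical distribution function of the privatized latent vectors converges to the true one, and that motif densities are preserved in the limit. Three questions remain. Can the hold-out nodes used by GRAND be protected too? How fast can the errors vanish? And to what extent can the released network have the same *law* as the original?

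We answer these questions for the two models in which Liu, Bi and Li verify their assumptions. Our mechanism **(1) protects every node and releases a network of full size, (2) preserves the latent distribution and the motif densities at optimal rates for a fixed budget, and (3) is accurate in total variation on subnetworks of the largest possible size, up to a logarithmic factor.**

Section 2 reviews related work and Section 3 gives definitions. Section 4 describes the mechanism, Section 5 states its guarantees, and Section 6 discusses what remains open. All proofs are in the appendix.

## 2 Network Differential Privacy and Our Contributions

***Released nodes vs. all nodes.*** In a fitted network model, the estimate for each node depends on all other nodes. GRAND avoids this spill-over by fitting the model on $m$ hold-out nodes and regressing each of the other $n=N-m$ nodes on them. Its privacy theorem covers only those $n$ nodes, and its authors list protection of the hold-out set as an open direction. REALM (arXiv:2612.31766) perturbs the latent vectors of all nodes, with defence against re-identification attacks as its goal. Wirth et al. (2025) generate private networks from *observed* node attributes, where no spill-over arises. Lipschitz extensions and stable projections (Kasiviswanathan et al., 2013; Aden-Ali et al., 2026) control sensitivity through a degree bound. They do not address the sensitivity of a latent embedding.

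***Network release vs. model estimation.*** Node-private graphon estimators (Borgs et al., 2015, 2018) protect all nodes, and Chen et al. (2024) obtain polynomial time for any fixed number of blocks. A network can be sampled from such an estimate. However, their $L_2$ error bounds for graphons are no smaller than $N^{-1/4}$. This is too coarse for inference on motif densities, whose sampling error is of order $N^{-1/2}$. Private sampling in total variation has been studied for independent records (Raskhodnikova et al., 2021; Cheu and Nayak, 2024). We know of no earlier sharp result of that kind for latent space networks.

***Our contributions.*** One run of one mechanism gives all the guarantees below, under the assumptions stated in Section 5.

| | GRAND | This paper | Limit for any mechanism |
|---|---|---|---|
| Nodes protected and released | $n$ of $N$ | all $N$ | |
| Latent CDF error | $o_P(1)$ | $O_P((N\varepsilon)^{-1/2})$ | $N^{-1/2}$ |
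| Motif density error | $o_P(1)$ | $O_P(1/(N\varepsilon))$ | $1/(N\varepsilon)$ |
| Subnetwork size accurate in total variation | not quantified | $(N\varepsilon)^{2/(d+2)}/\log^4N$ | $(N\varepsilon)^{2/(d+2)}$ |

The main new tool is an accurate embedding in which rewiring one node moves every other node by only $O(1/N)$, up to a common rotation, on *every* input network. We then design noise that absorbs these small movements.

## 3 Node Differential Privacy and Latent Space Models

***Notations.*** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. A distribution and its cumulative distribution function (CDF) share a symbol. Constants $c,C>0$ may change between lines. They depend only on the known quantities in Assumption 1, and on the motif if there is one. We take $N\ge3$ and $1/N\le\varepsilon\le1$; for a larger budget, run the mechanism with $\varepsilon=1$. Limits are taken as $N\varepsilon\to\infty$, and $O_P$ bounds are uniform over the model class.

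### 3.1 Node Differential Privacy

Two simple undirected networks on $[N]$ are *neighbors* if their adjacency matrices differ only in one row and the matching column.

**Definition 1.** A mechanism $\mathcal M$ is *node $\varepsilon$-differentially private* if $P(\mathcal M(A)\in\Psi)\le e^\varepsilon P(\mathcal M(A')\in\Psi)$ for all neighbors $A,A'$ and all events $\Psi$.

### 3.2 Latent Space Models

In a latent space model (Hoff et al., 2002), $z_1,\dots,z_N$ are i.i.d. from an unknown $F$ on $\mathbb R^d$. Given these vectors, the entries $A_{ij}$, $i<j$, are independent Bernoulli$(W(z_i,z_j))$. We take $W=g_0\circ\theta$, where $g_0:\mathbb R\to[0,1]$ is known and $\theta$ has one of two forms.

- **Type I.** $z=x\in\mathbb R^p$, $\theta(z,z')=x^\top x'$, and $v(z)=x$. The identity link gives the random dot product graph (RDPG; Young and Scheinerman, 2007).
- **Type II.** $z=(x,\alpha)\in\mathbb R^{p+1}$, $\theta(z,z')=x^\top x'+\alpha+\alpha'$, and $v(z)=(x,1)$. The logistic link gives the inner product latent space model.

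In both types $p\ge1$ and $\theta(z,w)-\theta(z',w)=(z-z')^\top v(w)$. An orthogonal matrix $Q\in O(p)$ acts on $z$ through $x$ and preserves $\theta$. So the law $F^Q$ of $Qz$ generates the same network as $F$. In Type II, the *recentering* map
$$(x,\alpha)\mapsto(x-a,\ \alpha+a^\top x-\|a\|^2/2)\tag{1}$$
preserves both $\theta$ and volume. Hence assuming $\mathbb Ex=0$ loses nothing.

**Assumption 1.** There are a known compact interval $I$ and known constants $R_0>0$, $\kappa,\mu\in(0,1]$ and $K\in(0,\infty]$ with the following properties.

- $F$ is supported in the ball of radius $R_0$, and $\theta(z,z')\in I$ for $z,z'$ in its support.
- $g_0$ is twice continuously differentiable on $I$, with $\kappa\le g_0'\le1$ there.
- $\mathbb E xx^\top\succeq\mu I_p$, and $\mathbb Ex=0$ in Type II.
- If $K<\infty$, then $F$ has a density bounded by $K$. If $K=\infty$, no density is required.

Let $g$ agree with $g_0$ on $I$ and continue along its tangent lines outside $I$. Then $\kappa\le g'\le1$ on $\mathbb R$, and $g'$ is Lipschitz.

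For a list $Z\in\mathbb R^{N\times d}$ of latent vectors, let $X$ be its $x$-part, let $V$ have rows $v(z_i)$, and let $\Theta(Z)=(\theta(z_i,z_j))_{i,j}$, diagonal included. Put $J=I_N$ in Type I and $J=I_N-\mathbf 1\mathbf 1^\top/N$ in Type II. We call $Z$ *centered* if $JX=X$.

## 4 The Proposed Method

### 4.1 The Prototype Mechanism: Points That All Move Slightly

Suppose for now that we hold points $y_1,\dots,y_N$ in the ball of integer radius $b$. Suppose also that changing one node produces an *adjacent* list in the same ball, meaning that
$$\|y_i-y_i'\|\le b/N\quad\text{for all } i \text{ but one}.$$
The small movements matter: at resolution $h$, they can alter a smoothed histogram as much as $1/h$ whole records would.

Let $\Omega=[-b,b]^d$ and $S(f)=\sum_if(y_i)$. Below, the $\zeta$'s are independent standard Laplace variables, and $K_1,C_0,C_1$ are large constants chosen in this order. We measure three families of statistics.

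**Dyadic counts** (used when $K<\infty$). Let $L=\lfloor\frac12\log_2(N\varepsilon)\rfloor$. For a level $k\in\{0,\dots,L\}^d$ and $q\in\mathbb Z^d$ with $|q_a|\le b2^{k_a}$, set
$$\phi_{k,q}(z)=\prod_{a=1}^d(1-|2^{k_a}z_a-q_a|)_+,\qquad e_{k,q}(z)=\prod_{a=1}^d e^{-|2^{k_a}z_a-q_a|}.$$
Write
$$|k|=\sum_ak_a,\qquad j=j(k)=L-\max_ak_a,\qquad \rho_k=\max\{2^{-|k|},2^{-3L/2}\},\qquad \Gamma_k=K_1N\rho_k.$$
A level is *measured* if $|k|\le L+j/2$. At each measured level, compute
$$\hat S_{k,q}=S(\phi_{k,q})\min\Big\{1,\frac{\Gamma_k}{S(e_{k,q})}\Big\}+\frac{C_02^{j/2}}{\varepsilon}\big(\zeta_{k,q}+2^{L-j-|k|}\zeta'_{k,q}\big).$$
Here the independent vectors $\zeta'_k=(\zeta'_{k,q})_q$ have density proportional to $e^{-\|\cdot\|_\infty}$. The first noise term hides the exceptional point and the second hides the small movements.

**Fourier sums.** For $\omega\in\mathbb Z^d$ with $\|\omega\|_\infty\le N$, let $f$ be $(1+\|\omega\|)^{-d-2}$ times the cosine or the sine of $\pi\omega^\top z/(2b)$. Compute $\hat S_f=S(f)+C_0\zeta_f/\varepsilon$ for all these $f$.

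**Gaussian counts** (used when $d\ge2$ and $n_*\ge1$). Put
$$\ell=\log N,\qquad n_*=\lfloor(N\varepsilon)^{2/(d+2)}/\ell^4\rfloor,\qquad\sigma=1/(\ell\sqrt{n_*}).$$
Let $\Lambda=(\sigma/\ell)\mathbb Z^d$ and $\Lambda_0=\Lambda\cap[-b-1,b+1]^d$. Then
$$|\Lambda_0|\le C\ell^{2d}n_*^{d/2}\le CN\varepsilon/(\ell^4n_*).\tag{2}$$
Let $\psi_q(z)$ be $(\sigma/\ell)^d$ times the $\mathcal N(z,\sigma^2I_d)$ density at $q$. With $\beta=N\sigma/(\ell|\Lambda_0|)$, compute
$$\hat S_q=\beta\log\big(1+S(\psi_q)/\beta\big)+C_0\zeta_q/\varepsilon,\qquad q\in\Lambda_0 .$$

**Synthesis.** Consider weights $u_z\ge0$ of total mass $N$ on the grid $\Omega\cap N^{-2}\mathbb Z^d$, and write $S_u(f)=\sum_zu_zf(z)$. Minimize $t$ subject to
$$\begin{aligned}
&S_u(\phi_{k,q})\le\Gamma_k+C_1&&\text{at all levels},\\
&|S_u(\phi_{k,q})-\hat S_{k,q}|\le C_12^{L-j/4}/\varepsilon&&\text{at measured levels},\\
&|S_u(f)-\hat S_f|\le t(1+\|\omega\|)&&\text{for all Fourier } f,\\
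&|\beta\log(1+S_u(\psi_q)/\beta)-\hat S_q|\le C_1\ell/\varepsilon&&\text{for } q\in\Lambda_0.
\end{aligned}\tag{3}$$
Constraints from unused families are omitted. The last line confines $S_u(\psi_q)$ to an interval, so (3) is a linear program.

Round $u$ to integers by Lemma H.2, applied to the functions $(L+1)^{-d}\phi_{k,q}$, $f$, $\psi_q$ and $1$. At each point, their absolute values sum to at most $C$. After adding or deleting $O(1)$ points, we obtain exactly $N$ points $\tilde z_i$, whose sums $\tilde S$ satisfy
$$|\tilde S(\phi_{k,q})-S_u(\phi_{k,q})|\le C(L+1)^d,\quad|\tilde S(f)-S_u(f)|\le C,\quad|\tilde S(\psi_q)-S_u(\psi_q)|\le C.\tag{4}$$
If (3) is infeasible, set every $\tilde z_i=0$.

Several ingredients here are borrowed: dyadic counts (Dwork et al., 2010), level selection in the style of sparse grids (Bungartz and Griebel, 2004), and $\ell_\infty$-norm noise (Hardt and Talwar, 2010; Steinke and Ullman, 2016). Synthesis from noisy Fourier sums follows Barak et al. (2007) and Wang et al. (2016). Dwork, Su and Zhang (2021) use logarithms to handle multiplicative sensitivity.

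### 4.2 The Proposed Network Release with a Stable Embedding

It remains to turn a network into such a list of points. Put $\tau=\kappa\mu/24$. Let $s(\lambda)=0$ for $\lambda\le\tau N$ and $s(\lambda)=\lambda$ for $\lambda\ge\mu N/2$, with linear interpolation in between. This is a one-sided firm threshold (Gao and Bruce, 1997). For symmetric $\Theta$, define
$$G=\Theta+A-g(\Theta),\qquad M=JGJ,\qquad\mathcal T_A(\Theta)=s(M)+G-M,$$
where $g$ acts on entries and $s$ acts on eigenvalues. This is a gradient step followed by spectral shrinkage, in the spirit of Ma, Ma and Yuan (2020).

Starting from zero, iterate $\mathcal T_A$ for $\lceil6\ell/\kappa\rceil$ steps, and form $G$ and $M$ from the last iterate. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $M$, and set
$$\gamma=\min\Big\{\frac{\lambda_p}{\mu N}-\frac12,\ 1-\frac{\sum_{a>p}\lambda_a^4}{(\tau N)^4}\Big\},\qquad\chi=\min\{1,(8\gamma-1)_+\}.$$
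If $\gamma\ge0$, then $s(M)$ is the part of $M$ carried by its top $p$ eigenvalues. In that case define a centered list $\hat Z$ by $\hat X\hat X^\top=s(M)$ and, in Type II, $\hat\alpha\mathbf 1^\top+\mathbf 1\hat\alpha^\top=G-M$.

The *stable embedding* is $\bar Z(A)=\chi\hat Z$, read as zero when $\chi=0$. The factor $\chi$ shrinks the fit to zero before it becomes unstable. It is a continuous analogue of propose-test-release (Dwork and Lei, 2009).

> **Algorithm 1.** *Input:* a network $A$ on $N$ nodes and a budget $\varepsilon$.
> 1. Compute $\bar Z(A)$.
> 2. Draw $Q$ from the Haar measure on $O(p)$, keep it secret, and set $y_i=Q\bar z_i$.
> 3. Compute the noisy statistics of Section 4.1, with $b$ from Theorem 3.
> 4. Solve (3), round, and put $\tilde z_1,\dots,\tilde z_N$ in uniformly random order.
> 5. Draw $\tilde A_{ij}\sim\text{Bernoulli}(W(\tilde z_i,\tilde z_j))$ independently for $i<j$.
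>
> *Output:* $\tilde Z$ and $\tilde A$.

**Remark 1 (Node correspondence).** GRAND ties each released node to an original one. We can do the same for an additional budget $\varepsilon$. Adjacent lists are at $\ell_1$ distance at most $C$, so we may also measure each $y_i$ with Laplace noise of scale $C/\varepsilon$. Assign the $\tilde z$'s to these noisy points by a minimum-cost matching, breaking ties uniformly. The multiset of $\tilde z$'s is unchanged and their order remains exchangeable, so Theorems 2, 4 and 5 still hold.

## 5 Theoretical Guarantees

**Theorem 1.** *Algorithm 1 is node $\varepsilon$-differentially private on all networks on $[N]$. It requires $O(\log N)$ eigendecompositions and the solution and rounding of one linear program of size $N^{O(d)}$.*

Privacy does not require the model or its constants to be correct. We assume exact linear algebra and exact sampling. The coefficients of (3) may be rounded to multiples of $N^{-2}$ without affecting any bound.

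### 5.1 Preservation of the Latent Distribution

**Theorem 2 (Latent CDF).** *Suppose Assumption 1 holds with $K<\infty$, and let $\tilde F_N$ be the empirical CDF of $\tilde z_1,\dots,\tilde z_N$. There is a random $Q'\in O(p)$ such that*
$$\sup_{x\in\mathbb R^d}|\tilde F_N(x)-F^{Q'}(x)|=O_P\big((N\varepsilon)^{-1/2}\big).$$

For fixed $\varepsilon$, this is the rate of the empirical CDF of the true, unobserved latent vectors. Given the multiset of released vectors, each $\tilde z_i$ has law $\tilde F_N$. So for these models the theorem strengthens both Theorem 2 and Theorem 3 of Liu, Bi and Li. It does not need their continuity of the density, Lipschitz conditional CDFs or lower bounds on marginal densities.

All our rates rest on the next result. Let $Z^\circ=Z$ in Type I. In Type II, obtain $Z^\circ$ from $Z$ by (1), with $a$ the sample mean $\bar x$. Put
$$E=A-g(\Theta(Z)),\qquad\xi_i=N^{-1/2}\sum_{j\ne i}E_{ij}v(z_j^\circ).$$

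**Theorem 3 (Stability and Accuracy of the Embedding).**

*(a) There is a constant integer $b$ such that $\|\bar z_i(A)\|\le b$ for all $A$ and $i$, and such that for all neighbors $A,A'$, the lists $\bar Z(A)$ and $Q_1\bar Z(A')$ are adjacent for some $Q_1\in O(p)$.*

*(b) Under Assumption 1, there are $Q_0\in O(p)$ and an event $\mathcal E$, both determined by $(Z,A)$, with $P(\mathcal E)\ge1-C/N$, such that on $\mathcal E$ the errors $\Delta_i=Q_0\bar z_i-z_i^\circ$ satisfy*
$$\sum_i\|\Delta_i\|^2\le C,\qquad\|\Delta_i\|\le C(1+\|\xi_i\|)/\sqrt N.$$
*Moreover, $\mathbb E\big[|\sum_iw_i^\top\Delta_i|\,1_{\mathcal E}\big]\le C$ for any vectors $w_i$ determined by $Z$ with $\|w_i\|\le1$.*

We enlarge $b$ so that the ball also contains the support of $F$ and every $z_i^\circ$.

Liu, Bi and Li state their theorems for a general $W$, assuming that a consistent embedding is available. In that generality, a sample-and-aggregate argument removes the hold-out set, though without rates.

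**Proposition 1.** *Let $W$ be continuous and invariant under a closed group of orthogonal maps, and let $F$ have a density. Suppose some estimator recovers all latent vectors, up to this group, with maximal error $o_P(1)$. For fixed $\varepsilon$, there is a node $\varepsilon$-differentially private mechanism that releases $N$ nodes, and whose latent CDF error (up to the group) and motif density errors are $o_P(1)$.*

### 5.2 Preservation of Network Moments

For a motif $R$ on $r$ nodes, let $X_R(A)$ be the fraction of $r$-node subsets that induce a copy of $R$.

**Assumption 2.** The link $g_0$ is infinitely differentiable on $\mathbb R$, real analytic near $I$, and satisfies $0<g_0<1$ on $I$.

This always holds for the logistic link. It holds for the RDPG when edge probabilities are bounded away from 0 and 1, with $g_0$ a smooth function equal to the identity near $I$.

**Theorem 4 (Network Moments).** *Under Assumptions 1 and 2, for every fixed motif $R$,*
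$$X_R(\tilde A)-X_R(A)=O_P\big(1/(N\varepsilon)\big).$$

The Laplace mechanism attains this accuracy for a single prespecified motif. Here one network attains it for every motif. If $\varepsilon\sqrt N\to\infty$, any joint $\sqrt N$ limit law for motif densities of $A$ (Bickel et al., 2011) holds for $\tilde A$ with the same covariance.

### 5.3 Preservation of the Network Law

Let $\mathcal G_n(F)$ be the law of an $n$-node network from the model. It is also the law of the subnetwork of $A$ on any $n$ fixed nodes.

**Theorem 5 (Total Variation).** *Suppose Assumptions 1 and 2 hold and $d\ge2$. For $n\le(N\varepsilon)^{2/(d+2)}/\log^4N$, the subnetwork of $\tilde A$ on any $n$ fixed nodes is within total variation distance $C/\log N$ of $\mathcal G_n(F)$.*

Thus every statistic of such a subnetwork, including centralities and spectra, has asymptotically the correct distribution. Theorems 4 and 5 allow $K=\infty$, so they cover block models that satisfy the assumptions.

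### 5.4 Optimality

**Theorem 6 (Lower Bounds).** *Consider the RDPG or the logistic model, in any dimension. The constants can be chosen, with $K<\infty$ and Assumption 2 in force, so that the following hold for large $N\varepsilon$. Suprema are over all $F$ satisfying Assumption 1.*

*(a) Every estimator $\tilde F$, private or not, satisfies*
$$\sup_FP\Big(\inf_Q\|\tilde F-F^Q\|_\infty\ge c/\sqrt N\Big)\ge1/3.$$

*(b) When $R$ is an edge, every node $\varepsilon$-differentially private release satisfies*
$$\sup_FP\big(|X_R(\tilde A)-X_R(A)|\ge c/(N\varepsilon)\big)\ge1/10.$$

*(c) If $n/(N\varepsilon)^{2/(d+2)}\to\infty$, every node $\varepsilon$-differentially private release of an $n$-node network satisfies*
$$\sup_F{\rm TV}\big({\rm law}(\tilde A),\mathcal G_n(F)\big)\to1.$$

In particular, no private mechanism reproduces the law of the full $N$-node network uniformly over this class. The restriction to subnetworks in Theorem 5 is necessary.

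## 6 Discussion

**The role of spill-over.** In these models, one node's total influence on the other fitted vectors can be kept bounded. That is enough for full node privacy with optimal accuracy, so the nodes need not be separated by a hold-out set.

**Limitations and future directions.** Theorem 2 is optimal for fixed $\varepsilon$, but we have not determined the best dependence on $\varepsilon$ as $\varepsilon\to0$. Theorems 5 and 6(c) differ by $\log^4N$, and Theorem 5 excludes $d=1$. Like the formal theorems of Liu, Bi and Li, ours concern dense networks. In a sparse network one node moves its neighbors by much more than $1/N$, so a different stability notion is needed. Finally, Algorithm 1 uses known model constants and a large linear program, and we make no claim about its practical performance.

# Appendix

The proof of Theorem 3 in Appendix C uses only the lemmas of Appendix H, so we use that theorem freely elsewhere. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. This property survives multiplication by powers of $N$.

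Let $\varphi_s$ be the $\mathcal N(0,s^2I_d)$ density. Poisson summation gives, uniformly in $z$ and $s\ge\sigma/\sqrt2$,
$$(\sigma/\ell)^d\sum_{q\in\Lambda}\varphi_s(q-z)=1+O(e^{-\pi^2\ell^2}).\tag{5}$$

## A Proof of Theorem 1

Fix two adjacent lists. Pass from one to the other in two moves. First *replace* the exceptional point. Then *slide* the other points along segments for unit time, at speed at most $b/N$.

*Dyadic counts.* We have $0\le\phi_{k,q}\le e_{k,q}$ and $\sum_qe_{k,q}\le C$. Almost everywhere along any segment, both functions have directional derivatives at most $C2^{L-j}e_{k,q}$ in absolute value. On the convex set $0\le a\le a'$, both partial derivatives of $a\min\{1,\Gamma_k/a'\}$ are at most $\min\{1,\Gamma_k/a'\}$ in absolute value.

Hence the replacement changes the noiseless level-$k$ vector by at most $C$ in $\ell_1$. The slide changes each coordinate at rate at most
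$$\frac{\Gamma_k}{S(e_{k,q})}\cdot\frac{C2^{L-j}S(e_{k,q})}N=CK_12^{L-j-|k|},$$
where we used $\rho_k=2^{-|k|}$ at measured levels. Absorb the first change by translating $\zeta_k$ and the second by translating $\zeta_k'$. The joint log-density of the noise changes by at most $C\varepsilon2^{-j/2}/C_0$.

At a measured level, the coordinates of $k$ other than a largest one sum to at most $3j/2$. So there are at most $d(2j+1)^{d-1}$ measured levels for each $j$, and the total privacy loss is at most $C\varepsilon/C_0$.

*Fourier sums.* Each move changes $S(f)$ by at most $C(1+\|\omega\|)^{-d-1}$. This is summable over $\omega$, so the loss is at most $C\varepsilon/C_0$.

*Gaussian counts.* The map $a\mapsto\beta\log(1+a/\beta)$ has derivative at most $\min\{1,\beta/a\}$. By (5), the replacement has $\ell_1$ effect at most $C$. Considering the cases $\|q-z\|\le\ell\sigma$ and $\|q-z\|>\ell\sigma$ shows that $\|\nabla\psi_q\|\le(\ell/\sigma)\psi_q$ up to a negligible term. So the slide has $\ell_1$ effect at most $C|\Lambda_0|\beta\ell/(N\sigma)+C\le C$. The loss is again at most $C\varepsilon/C_0$.

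For large $C_0$, the three families together have loss at most $\varepsilon$ on adjacent lists.

Now let $A,A'$ be neighbors and take $Q_1$ from Theorem 3(a). For each fixed $Q$, the lists $Q\bar Z(A)$ and $QQ_1\bar Z(A')$ are adjacent. Integrate the privacy inequality over $Q$. Since $QQ_1$ is also Haar distributed, Step 3 is node $\varepsilon$-differentially private. Steps 4 and 5 are post-processing. The operation count follows from the construction. ∎

## B Proof of Theorem 2 (Latent CDF)

### B.1 Crucial tools

Put $Q'=QQ_0^{-1}$. It is Haar distributed and independent of $(Z,A)$, and $y_i=Q'(z_i^\circ+\Delta_i)$. Here and in Appendices D and E, we condition on $Q'$ and rotate all true quantities by it. This replaces $F$ by $F^{Q'}$, which satisfies the same assumptions, and gives $y_i=z_i^\circ+\Delta_i$. We may assume that $N\varepsilon$ is large.

**Lemma B.1.** *If $K<\infty$, then with probability at least $1-C/N$, for all $k$ and $q$,*
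$$\sum_ie_{k,q}(z_i^\circ)\exp(d2^L\|\Delta_i\|)\le CN\rho_k.\tag{6}$$

*Proof.* Note that $2^L\le\sqrt N$ and $N\rho_k\ge N^{1/4}$. The preimage of a box under (1) is an intersection of $2d$ half-spaces and has the same volume as the box. By Lemma H.3, with probability at least $1-1/N$, every cell of every level-$k$ grid contains at most $CN\rho_k$ of the $z_i^\circ$. Summing a geometric series over cells gives $\sum_ie_{k,q}(z_i^\circ)\le CN\rho_k$. Condition on such a $Z$.

Split $\xi_i=\xi_i^++\xi_i^-$ according to $j>i$ and $j<i$. For each sign, these vectors are independent across $i$ and uniformly sub-Gaussian. On $\mathcal E$,
$$\exp(d2^L\|\Delta_i\|)\le C\big(e^{C\|\xi_i^+\|}+e^{C\|\xi_i^-\|}\big).$$
The exponentials on the right have bounded means, and all are at most $N^{1/8}$ except with negligible probability. Truncate them at $N^{1/8}$. For each sign, the weighted sum then has independent terms in $[0,N^{1/8}]$ and mean at most $CN\rho_k$. By Chernoff's bound, it exceeds $2CN\rho_k$ with probability at most $e^{-cN^{1/8}}$. A union bound over the polynomially many pairs $(k,q)$ finishes the proof. ∎

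Choose $K_1$ larger than the constant in (6).

**Lemma B.2.** *On an event $\mathcal E'\subset\mathcal E$ of probability at least $1-C(N\varepsilon)^{-1/2}$, program (3) is feasible and the following hold for the families in use.*

1. *$|\tilde S(\phi_{k,q})-S(\phi_{k,q})|$ is at most $C2^{L-j/4}/\varepsilon+C(L+1)^d$ at measured levels, and at most $\Gamma_k+C(L+1)^d$ at all levels.*
2. *$|\tilde S(f)-S(f)|\le(1+\|\omega\|)T$ for all Fourier $f$, where $T=O_P(1/\varepsilon)$.*
3. *$|\tilde S(\psi_q)-S(\psi_q)|\le C\ell/\varepsilon+CS(\psi_q)/(\ell\sqrt{n_*})$ for $q\in\Lambda_0$.*

*Proof.* Under (6), $S(\phi_{k,q})\le S(e_{k,q})\le\Gamma_k$. So the minimum in $\hat S_{k,q}$ equals 1.

Level $k$ has at most $C2^{|k|}$ coordinates, and $L-j\le|k|\le d(L-j)$. The norm $\|\zeta_k'\|_\infty$ is Gamma distributed, with unit scale and shape equal to the number of coordinates. Therefore
$$\|\zeta_k\|_\infty\le C2^{L-3j/4},\qquad\|\zeta_k'\|_\infty\le C2^{|k|+j/4},$$
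except with probability $2\exp(-2^{L/4})$. Summed over levels, the failure probability is at most $C2^{-L}$. The dyadic noise is then at most $CC_02^{L-j/4}/\varepsilon$. Also $\max_{q\in\Lambda_0}|\zeta_q|\le3\ell$ with probability at least $1-C/N$.

Every function used in (3) is $CN$-Lipschitz. Moving each $y_i$ to its nearest grid point therefore changes each sum by at most $C$. For large $C_1$, the resulting weights are feasible with
$$t=t_*:=\max_f\frac{C+C_0|\zeta_f|/\varepsilon}{1+\|\omega\|}.$$
We have $t_*=O_P(1/\varepsilon)$, because $\sum_\omega e^{-a(1+\|\omega\|)}\to0$ as $a\to\infty$. Claims 1 and 2 follow from (3) and (4).

For claim 3, the last constraint of (3), together with (2), gives
$$\Big|\log\frac{\beta+S_u(\psi_q)}{\beta+S(\psi_q)}\Big|\le\delta:=\frac{C\ell}{\varepsilon\beta}\le\frac{C}{\ell\sqrt{n_*}}\le1.$$
Hence $|S_u(\psi_q)-S(\psi_q)|\le2\delta(\beta+S(\psi_q))$. Now apply (4). ∎

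### B.2 Completion of the proof

*Step 1: the fitted points.* Let $\hat F_N$ be the empirical CDF of the $y_i$, and fix $x$. If the indicators of $y_i\le x$ and $z_i^\circ\le x$ differ, then $|z^\circ_{ia}-x_a|\le\|\Delta_i\|$ for some coordinate $a$ with $|x_a|\le b$.

Take $k_a=L$, let $q_a$ be the integer nearest to $2^Lx_a$, and set the other coordinates of $k$ and $q$ to zero. Each such $i$ contributes at least $e^{-1-db}$ to (6). So there are at most $CN2^{-L}$ such indices, uniformly in $x$.

Next, $\max_i\|z_i^\circ-z_i\|=O_P(N^{-1/2})$. The CDF $F$ is Lipschitz, since its density and support are bounded. With Lemma H.3, this gives
$$\|\hat F_N-F\|_\infty=O_P(2^{-L}).\tag{7}$$

*Step 2: smoothed orthants.* For $x\in\mathbb R$ and an integer $k\ge0$, let $r_{k,x}(t)=\sum_{q\le2^kx}(1-|2^kt-q|)_+$. It equals 1 for $t\le x-2^{-k}$ and 0 for $t\ge x+2^{-k}$. The difference $r_{k,x}-r_{k-1,x}$ is piecewise linear on the level-$k$ grid and vanishes unless $|t-x|\le2^{1-k}$. It is thus a combination of at most five level-$k$ hat functions, with coefficients in $[-1,1]$. On $[-b,b]$, the function $r_{0,x}$ uses at most $2b+1$ hats.

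For $x\in\mathbb R^d$, put $r_x(z)=\prod_ar_{L,x_a}(z_a)$. Telescoping each factor writes $r_x$ on $\Omega$ as a combination of at most $C$ functions $\phi_{k,q}$ per level, with coefficients in $[-1,1]$. By Lemma B.2,
$$|\tilde S(r_x)-S(r_x)|\le C\sum_{\text{measured}}\frac{2^{L-j/4}}\varepsilon+CN\sum_{\text{unmeasured}}\rho_k+C(L+1)^{2d}.$$

By the level count in Appendix A, the first and last terms are at most $C2^L/\varepsilon\le CN2^{-L}$. An unmeasured level has $s:=|k|-(L-j)>3j/2$, and at most $d(s+1)^{d-1}$ levels share a pair $(j,s)$. Hence
$$\sum_{\text{unmeasured}}\rho_k\le(L+1)^d2^{-3L/2}+\sum_{j\ge0}\ \sum_{s>3j/2}d(s+1)^{d-1}2^{-L+j-s}\le C2^{-L}.$$
So $\sup_x|\tilde S(r_x)-S(r_x)|\le CN2^{-L}$.

*Step 3.* With $h=2^{-L}$, we have $r_{x-h\mathbf 1}(z)\le1\{z\le x\}\le r_{x+h\mathbf 1}(z)$. Therefore
$$\hat F_N(x-2h\mathbf 1)-Ch\le\tilde F_N(x)\le\hat F_N(x+2h\mathbf 1)+Ch .$$
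The theorem follows from (7) and the Lipschitz property of $F$. ∎

## C Proof of Theorem 3

We may assume $N$ is large. For bounded $N$, the Frobenius bound on the iterates proved below gives (a) after enlarging $b$, and (b) is trivial.

For $U\in\mathbb R^{N\times d}$ with $x$-part $U_x$, write $D_ZU=UV^\top+VU^\top$. Then
$$\Theta(Z+U)=\Theta(Z)+D_ZU+U_xU_x^\top.\tag{8}$$

For centered lists, the two parts $XX^\top$ and $\alpha\mathbf 1^\top+\mathbf 1\alpha^\top$ of $\Theta(Z)$ lie in orthogonal subspaces. Let $Z,Z'$ be centered lists of the same length, $N$ or $N-1$, with $X^\top X\succeq(\mu N/4)I_p$. By Lemma H.1,
$$\frac{\mu N}5\min_Q\|QZ'-Z\|_F^2\le\|\Theta(Z')-\Theta(Z)\|_F^2.\tag{9}$$

### C.1 The fixed point

For symmetric $M,M'$ with eigenpairs $(\lambda_a,u_a)$ and $(\lambda'_{a'},u'_{a'})$,
$$\|s(M)-s(M')\|_F^2=\sum_{a,a'}\big(s(\lambda_a)-s(\lambda'_{a'})\big)^2(u_a^\top u'_{a'})^2 .$$
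So $s$ is Lipschitz in Frobenius norm with its scalar constant $(1-\kappa/12)^{-1}$. The map $G\mapsto JGJ$ is an orthogonal projection, and $s$ preserves its range. The map $\Theta\mapsto G$ is $(1-\kappa)$-Lipschitz. Thus, for every $A$, the map $\mathcal T_A$ is a contraction with factor
$$\frac{1-\kappa}{1-\kappa/12}\le1-\frac\kappa2 .$$

Its fixed point $\hat\Theta$ satisfies, for every symmetric $\Theta$,
$$\|\hat\Theta-\Theta\|_F\le(2/\kappa)\|\mathcal T_A(\Theta)-\Theta\|_F.\tag{10}$$
Taking $\Theta=0$ shows that $\hat\Theta$ and all iterates have Frobenius norm at most $CN$.

Until Section C.4, all quantities are formed from $\hat\Theta$ in place of the last iterate. Put $\hat E=A-g(\hat\Theta)$. The fixed-point equation gives $\hat E=M-s(M)$. So, when $\gamma\ge0$,
$$\hat\Theta=\Theta(\hat Z),\qquad\hat E\hat V=0,\qquad\|\hat E\|_{\rm op}\le\tau N,\qquad\hat V^\top\hat V\succeq(\mu N/2)I_d.\tag{11}$$

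For a list $Z$, define $H_Z(y)=\sum_jg(\theta(y,z_j))v(z_j)$. If $V^\top V\succeq(\mu N/2)I_d$, then pairing with $y-y'$ and using $g'\ge\kappa$ gives
$$\|H_Z(y)-H_Z(y')\|\ge(\kappa\mu N/2)\|y-y'\|.\tag{12}$$
The equation $\hat E\hat V=0$ reads
$$H_{\hat Z}(\hat z_i)=\sum_jA_{ij}v(\hat z_j).\tag{13}$$
Since $\|\hat\Theta\|_F\le CN$, we have $\sum_j\|\hat z_j\|^2\le CN$. So both (13) and $H_{\hat Z}(0)$ have norm at most $CN$. By (12), $\|\hat z_i\|\le C$ whenever $\gamma\ge0$. In particular, $\hat E$ then has bounded entries.

### C.2 Stability

Let $A,A'$ differ at node $N$, without loss of generality. By (10), $\|\hat\Theta-\hat\Theta'\|_F\le C\sqrt N$, so $\|M-M'\|_F\le C\sqrt N$. The Hoffman–Wielandt inequality and $\|M\|_F\le CN$ give $|\gamma-\gamma'|\le C/\sqrt N$. If $\chi=\chi'=0$, there is nothing to prove. Otherwise one of $\gamma,\gamma'$ exceeds $1/8$, so both are nonnegative and (11) holds for both networks.

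*Total movement.* Delete node $N$ from both fits and, in Type II, recenter by (1). This moves each remaining vector by $O(1/N)$. Call the resulting lists $Y_1,Y_2$. Their $x$-parts have Gram matrices at least $(\mu N/4)I_p$. Rotate $Y_2$, and $\hat Z'$ with it, to attain the minimum in (9). Put $U=Y_2-Y_1$.

Let $E_1,E_2$ be $\hat E,\hat E'$ with node $N$ deleted. Both have operator norm at most $\tau N$. By (11), every row of $E_1V_1$ and $E_2V_2$ is $O(1)$. The two networks agree on these nodes, so $E_1-E_2=g(\Theta(Y_2))-g(\Theta(Y_1))$. By (8),
$$\Theta(Y_2)-\Theta(Y_1)=D_{Y_1}U+U_xU_x^\top=D_{Y_2}U-U_xU_x^\top.$$
Combining these facts with (9) and $g'\ge\kappa$,
$$\begin{aligned}
\frac{\kappa\mu N}5\|U\|_F^2&\le\langle E_1-E_2,\ \Theta(Y_2)-\Theta(Y_1)\rangle\\
&=2\langle E_1V_1-E_2V_2,U\rangle+\langle E_1+E_2,U_xU_x^\top\rangle\\
&\le C\sqrt N\|U\|_F+2\tau N\|U\|_F^2 .
\end{aligned}$$
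As $2\tau=\kappa\mu/12$, we get $\|U\|_F\le C/\sqrt N$. Including node $N$,
$$\sum_{i\le N}\|\hat z_i-\hat z_i'\|\le C.\tag{14}$$

*Individual movement.* Let $i<N$. By (14), the right sides of (13) for the two networks differ by $O(1)$, and $\|H_{\hat Z}(\hat z_i')-H_{\hat Z'}(\hat z_i')\|\le C$. So $\|H_{\hat Z}(\hat z_i')-H_{\hat Z}(\hat z_i)\|\le C$. By (12), $\|\hat z_i-\hat z_i'\|\le C/N$.

*The shrinkage factor.* We have $\lambda_p=\lambda_{\min}(\hat X^\top\hat X)$, which changes by $O(1)$ by (14). Also $\sum_{a>p}\lambda_a^4={\rm tr}\,\hat E^4$. The entries of $\hat E$ are bounded, and their changes sum in absolute value to $O(N)$. So this trace changes by $O(N^3)$. Hence $|\chi-\chi'|\le C/N$, and part (a) follows.

### C.3 Accuracy

Let $\mathcal E$ be the event that $\|E\|_{\rm op}\le C\sqrt N$ and $X^{\circ\top}X^\circ\succeq(7\mu N/8)I_p$. Lemma H.4 and Hoeffding's inequality give $P(\mathcal E)\ge1-C/N$. Work on $\mathcal E$, and put $\Theta^*=\Theta(Z^\circ)=\Theta(Z)$.

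*Global error.* At $\Theta^*$ we have $G=\Theta^*+E$. By Weyl's inequality, $s$ keeps exactly the top $p$ eigenvalues of $X^\circ X^{\circ\top}+JEJ$. Thus $\mathcal T_A(\Theta^*)-\Theta^*$ has rank at most $2p+2$ and operator norm at most $C\sqrt N$. By (10), $\|\hat\Theta-\Theta^*\|_F\le C\sqrt N$.

Consequently $\|\hat E\|_{\rm op}$ and $\|M-X^\circ X^{\circ\top}\|_{\rm op}$ are at most $C\sqrt N$. This gives $\gamma\ge3/8-o(1)$, so $\chi=1$. Let $Q_0$ attain the minimum in (9) for $Z^\circ$ and $\hat Z$, and absorb it into $\hat Z$. Then $\|\Delta\|_F\le C$.

*Row-wise error.* Replace each $\hat z_j$ in the two sums of (13) by $z_j^\circ$, keeping the argument $\hat z_i$. This costs at most $C\sum_j\|\Delta_j\|\le C\sqrt N$. Hence
$$H_{Z^\circ}(\hat z_i)-H_{Z^\circ}(z_i^\circ)=\sqrt N\,\xi_i+O(\sqrt N),$$
and (12) gives the bound on $\|\Delta_i\|$.

*Linear functionals.* Write $D=D_{Z^\circ}$. Consider the subspace
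$$\mathcal U=\{U:\ JU_x=U_x,\ X^{\circ\top}U_x\text{ symmetric}\}.$$
It contains $\Delta$ by Lemma H.1. For $U\in\mathcal U$,
$$\|U_xX^{\circ\top}+X^\circ U_x^\top\|_F^2=2\|U_xX^{\circ\top}\|_F^2+2\|X^{\circ\top}U_x\|_F^2 .$$
So the bilinear form $\mathcal B(U,U')=\langle g'(\Theta^*)\odot DU,DU'\rangle$, where $\odot$ is the entrywise product, satisfies $\mathcal B(U,U)\ge cN\|U\|_F^2$ on $\mathcal U$.

Let $U\in\mathcal U$ solve $\mathcal B(U,U')=\sum_iw_i^\top u_i'$ for all $U'\in\mathcal U$. It depends only on $Z$, and it satisfies $\|U\|_F\le C/\sqrt N$ and $\|DU\|_F\le C$.

By Taylor's theorem, $\hat E=E-g'(\Theta^*)\odot D\Delta-\Xi$ with $|\Xi_{ij}|\le C(\|\Delta_i\|^2+\|\Delta_j\|^2)$. Therefore
$$\sum_iw_i^\top\Delta_i=\mathcal B(U,\Delta)=\langle E,DU\rangle-\langle\Xi,DU\rangle-\langle\hat E,DU\rangle .$$
We bound the three terms.

- Given $Z$, the off-diagonal part of the first term is centered, with variance at most $C\|DU\|_F^2\le C$. Its diagonal part is at most $C\sum_i\|u_i\|\le C$.
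- For the second term, $\|\Xi\|_F^2\le CN\sum_i\|\Delta_i\|^4\le CN^{-1}\sum_i(1+\|\xi_i\|)^4$, which has bounded expectation.
- By (11), $\langle\hat E,D_{\hat Z}U\rangle=0$. So the third term has absolute value $2|\langle\hat E,U_x\Delta_x^\top\rangle|\le2\|\hat E\|_{\rm op}\|U\|_F\|\Delta\|_F\le C$.

This proves part (b).

### C.4 Finitely many iterations

The last iterate is within $CN(1-\kappa/2)^{6\ell/\kappa}\le CN^{-2}$ of $\hat\Theta$ in Frobenius norm. So the two versions of $\gamma$ differ by $O(N^{-3})$. If either version of $\chi$ is positive, both fits exist, and the computed fit has $\Theta(\hat Z)$ equal to the next iterate. By (9), the two versions of $\bar Z$ agree up to rotation within $O(N^{-2})$ in Frobenius norm. This affects none of the bounds. ∎

## D Proof of Theorem 4 (Network Moments)

Let $h_R(z_1,\dots,z_r)$ be the probability that these latent vectors generate a copy of $R$. It is symmetric, infinitely differentiable, and invariant under rotations and under (1). For a list $Y$, put
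$$m_R(Y)=N^{-r}\sum_{i_1,\dots,i_r}h_R(y_{i_1},\dots,y_{i_r}).$$

Tuples with repeated indices contribute $O(1/N)$. One edge changes $X_R$ by $O(N^{-2})$, so the conditional variance of $X_R$ given the latent vectors is $O(N^{-2})$ by the Efron–Stein inequality. Hence
$$X_R(A)=m_R(Z^\circ)+O_P(1/N),\qquad X_R(\tilde A)=m_R(\tilde Z)+O_P(1/N).$$

For $Y=Z^\circ+\Delta$, Taylor's theorem gives
$$m_R(Y)-m_R(Z^\circ)=N^{-1}\sum_iw_i^\top\Delta_i+O(\|\Delta\|_F^2/N),$$
with bounded $w_i$ determined by $Z$. By Theorem 3(b), this is $O_P(1/N)$.

Finally, replace $Y$ by $\tilde Z$ in one argument at a time. This writes $m_R(\tilde Z)-m_R(Y)$ as a sum of $r$ terms $N^{-1}(\tilde S(h)-S(h))$. Each $h$ is an average of sections of $h_R$, so its derivatives on $[-2b,2b]^d$ have deterministic bounds.

Multiply $h$ by a smooth cutoff that equals 1 on $\Omega$ and is supported in $(-2b,2b)^d$. The Fourier coefficients of the product are at most $C(1+\|\omega\|)^{-2d-4}$. On $\mathcal E'$, Lemma B.2 gives
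$$|\tilde S(h)-S(h)|\le CT\sum_\omega(1+\|\omega\|)^{-d-1}+CN\sum_{\|\omega\|_\infty>N}\|\omega\|^{-2d-4}=O_P(1/\varepsilon).$$
Adding the three comparisons proves the theorem. ∎

## E Proof of Theorem 5 (Total Variation)

We may assume that $n_*\ge1$ and that $N$ is large. Let $\pi_z$ be the law on $\Lambda$ proportional to $(\psi_q(z))_q$, and put $\pi_\nu=\int\pi_z\,d\nu(z)$. By (5) and $\sigma\le1/\ell$, the mass that $\pi_z$ puts beyond any fixed distance from $z$ is negligible.

### E.1 Simulating a network from blurred latent vectors

The next lemma combines Gaussian cloning (Brennan et al., 2018) with the complex-noise correction of Stefanski (1989).

**Lemma E.1.** *There are a constant $r_0>0$ and, for each $n\le n_*$, a Markov kernel from $\Lambda^n$ to networks with the following property. Suppose $z_1,\dots,z_n$ lie within $r_0$ of the support of $F$. Applied to independent $q_i\sim\pi_{z_i}$, the kernel produces independent edges with probabilities $W(z_i,z_j)$, up to negligible total variation error.*

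*Proof.* Add $\mathcal N(0,\sigma^2I_d)$ noise to $q_i$. We have
$$\varphi_\sigma(q-z)\,\varphi_\sigma(y-q)=\varphi_{\sqrt2\sigma}(y-z)\,\varphi_{\sigma/\sqrt2}\big(q-\tfrac{y+z}2\big).$$
By (5), the result $Y_i$ is therefore $\mathcal N(z_i,2\sigma^2I_d)$ up to negligible error.

Put $s^2=2\sigma^2n_*=2/\ell^2$. Draw $\eta_{i1},\dots,\eta_{in_*}$ i.i.d. from $\mathcal N(0,s^2I_d)$, with average $\bar\eta_i$. A covariance calculation shows that the vectors $Y_{ij}=Y_i+\eta_{ij}-\bar\eta_i$ are i.i.d. $\mathcal N(z_i,s^2I_d)$. Each pair $i<j$ thus has its own independent observation $y=(Y_{ij},Y_{ji})\sim\mathcal N(a,s^2I_{2d})$, where $a=(z_i,z_j)$.

By Assumption 2, $g_0$ extends to a bounded holomorphic function on a complex neighborhood of $I$. On $\mathbb C^{2d}$, let $W^\sharp=g_0\circ\theta$ wherever the polynomial $\theta$ takes a value in that neighborhood, and $W^\sharp=0$ elsewhere. For small $r_0$, the function $W^\sharp$ is holomorphic on the complex ball of radius $2r_0$ about $a$, with real part in $[c,1-c]$ there.

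Let $\eta,\eta'$ be independent $\mathcal N(0,s^2I_{2d})$ vectors, and define $w(y)=\mathbb E\,{\rm Re}\,W^\sharp(y+\mathrm i\eta')$. Draw the edge with probability $w(y)$, clipped to $[0,1]$.

The probability $P(\|\eta\|>r_0)$ is negligible. Hence $w(y)\in[0,1]$ whenever $\|y-a\|\le r_0$, and clipping has negligible effect. The law of $\eta+\mathrm i\eta'$ is invariant under multiplication by $e^{\mathrm it}$. Averaging over $t$ and applying the mean value property inside the ball gives
$$\mathbb E\,w(a+\eta)=\mathbb E\,{\rm Re}\,W^\sharp(a+\eta+\mathrm i\eta')=W(z_i,z_j)$$
up to a negligible term. Summing the errors over all pairs proves the lemma. ∎

### E.2 Completion of the proof

For nonnegative vectors, put $H^2(a,a')=\sum_q(\sqrt{a_q}-\sqrt{a'_q})^2$. For a distribution $\nu$ on $\Omega$, let $\psi(\nu)=(\int\psi_q\,d\nu)_{q\in\Lambda_0}$. It is negligibly close to $\pi_\nu$ in $\ell_1$. Let $F_N$ be the empirical law of the true $z_i$. We make three comparisons.

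First, $|a-a'|\le x+y$ implies $(\sqrt a-\sqrt{a'})^2\le2x+4y^2/a'$. On $\mathcal E'$, Lemma B.2 and (2) therefore give
$$H^2\big(\psi(\tilde F_N),\psi(\hat F_N)\big)\le\frac{C\ell|\Lambda_0|}{N\varepsilon}+\frac C{\ell^2n_*}\le\frac C{\ell^2n_*}.$$

Second, $\sum_q\|\nabla\sqrt{\psi_q}\|^2\le C/\sigma^2$, and $H^2$ is jointly convex. Also $\mathbb E[\sum_i\|y_i-z_i\|^21_{\mathcal E}]\le C$, by Theorem 3(b) and, in Type II, $\mathbb E\|\bar x\|^2\le C/N$. Thus
$$\mathbb E\big[H^2\big(\psi(\hat F_N),\psi(F_N)\big)1_{\mathcal E}\big]\le\frac C{N\sigma^2}=\frac{C\ell^2n_*}N\le\frac C{\ell^6n_*}.$$
The last step uses $n_*^2\le N/\ell^8$, which holds because $d\ge2$.

Third, since $\psi_q\le1$,
$$\mathbb EH^2\big(\psi(F_N),\psi(F)\big)\le\sum_{q\in\Lambda_0}\frac{{\rm Var}\,\psi_q(z_1)}{N\,\mathbb E\psi_q(z_1)}\le\frac{|\Lambda_0|}N\le\frac C{\ell^4n_*}.$$

Let $\delta={\rm TV}(\pi_{\tilde F_N}^{\otimes n},\pi_F^{\otimes n})$. Since $\delta\le\sqrt n\,H(\pi_{\tilde F_N},\pi_F)$, we obtain $\mathbb E[\delta1_{\mathcal E'}]\le C/\ell$.

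Under $\pi_F^{\otimes n}$, the event that some $q_i$ is farther than $r_0/2$ from the support of $F$ has negligible probability. It follows that $n$ independent draws from $\tilde F_N$ all lie within $r_0$ of that support, except with probability $\delta$ plus a negligible term. Applying Lemma E.1 to both distributions gives
$${\rm TV}\big(\mathcal G_n(\tilde F_N),\mathcal G_n(F)\big)\le2\delta$$
up to a negligible term.

The released subnetwork samples from $\tilde F_N$ without replacement, which costs at most $n^2/N\le\ell^{-8}$ more. Finally, $n_*\ge1$ implies $N\varepsilon\ge\ell^8$, so $\mathcal E'$ fails with probability at most $C/\ell^4$. Taking expectations proves the theorem. ∎

## F Proof of Theorem 6 (Lower Bounds)

### F.1 A family of models

Choose points $a_0,\dots,a_d$ with three properties: $v(a_1),\dots,v(a_d)$ are linearly independent, $0<W(a_r,a_s)<1$ for all $r,s$, and $W(a_r,a_s)$ is strictly increasing in $r$. Such points exist in both models.

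- For the RDPG, take $0<t_0<\dots<t_d<1$, $a_0=t_0e_1$ and $a_r=t_re_1+\delta e_r$, where the $e_r$ are the coordinate vectors and $\delta>0$ is small.
- For the logistic model, take $a_r=(x_r,r)$, with all $x_r$ small and $x_1,\dots,x_d$ affinely independent.

Let $\nu_r$ be uniform on a small ball $B_r$ about $a_r$. For sufficiently small balls,
$$W(z',y)\ge W(z,y)+c\qquad\text{for }z\in B_r,\ z'\in B_{r'},\ r<r',\ y\in\textstyle\bigcup_sB_s.\tag{15}$$
Also, the map $\Psi(z)=\big(\int W(z,y)\,d\nu_r(y)\big)_{r=1}^d$ satisfies $\|\Psi(z)-\Psi(z')\|\ge c\|z-z'\|$ on $B_0$, because its Jacobian there is close to a fixed invertible matrix.

Put $F_*=d^{-1}\sum_{r=1}^d\nu_r$. Every distribution below is supported on these balls, dominates $F_*/2$, and has a uniformly bounded density. So all of them satisfy Assumptions 1 and 2 with common constants. In Type II we first recenter by (1), which does not change the network law.

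### F.2 Parts (a) and (b)

For $t\in[0,1]$, let $F_t=\frac12F_*+\frac{1-t}2\nu_0+\frac t2\nu_1$.

*(a)* By (15), the edge density $\iint W\,dF_t\,dF_t$ has derivative at least $c$ in $t$. Edge density is invariant under rotation. It is also $C$-Lipschitz in the uniform distance between CDFs supported in a fixed ball, by integration by parts against a smooth cutoff of $W$. Hence $\|F_t^Q-F_{t'}^{Q'}\|_\infty\ge c|t-t'|$ for all $Q,Q'$.

Take $t=1/2$ and $t'=1/2+c'/\sqrt N$. The Kullback–Leibler divergence between the two latent samples is $O(c'^2)$. For small $c'$, the two network laws are within total variation distance $1/3$. Le Cam's two-point argument gives (a).

*(b)* Draw $t$ uniformly from $[0,1]$. Generate $A$ from $F_t$, using an independent uniform variable for each edge. Given the set of $N'$ nodes not drawn from $F_*$, the number drawn from $\nu_1$ is uniform on $\{0,\dots,N'\}$. Given that number, they form a uniformly random subset.

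Let $m=\lceil1/\varepsilon\rceil=o(N)$. If at least $m$ nodes came from $\nu_0$, choose $m$ of them at random and redraw their latent vectors from $\nu_1$. Let $A'$ be the resulting network, generated with the same uniform variables. The laws of $A$ and $A'$ are within total variation distance $\mathbb E[m/(N'+1)]=o(1)$.

By (15), no edge is lost, and each pair containing exactly one redrawn node gains an edge independently with probability at least $c$. So for a small constant $c'$, with probability $1-o(1)$,
$$X_R(A')-X_R(A)\ge2c'm/N.$$

Let $\pi(A)=P(|X_R(\tilde A)-X_R(A)|<c'm/N\mid A)$. On the event above, the success intervals for $A$ and $A'$ are disjoint. The two networks differ in at most $m$ nodes and $m\varepsilon\le2$, so privacy gives $\pi(A')+e^{-2}\pi(A)\le1$. Taking expectations,
$$\mathbb E\pi(A)\le(1+e^{-2})^{-1}+o(1)<0.9 .$$
Some $t$ therefore satisfies (b).

### F.3 Part (c)

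Fix an integer $M\ge2$. Put $\varrho=1/(N\varepsilon)$ and $h=\varrho^{1/(d+2)}$, so that $nh^2\to\infty$. Inside $B_0$, place balls $B_{t,a}$ of radius $h$, separated by gaps of at least $h$. Here $t\in[k]$, $a\in[M]$ and $kM\asymp h^{-d}$. For $\omega\in[M]^k$, let
$$F_\omega=(1-k\varrho)F_*+\varrho\sum_{t=1}^k{\rm Unif}(B_{t,\omega_t}).$$
The added components have density $O(h^2)$. Their total mass $k\varrho\asymp h^2/M$ tends to zero, while $nk\varrho\to\infty$.

*A genuine network reveals an occupied ball.* We describe a decoder that does not know $\omega$. Under $\mathcal G_n(F_\omega)$, all normalized degrees are within $o_P(1)$ of $\int W(z_i,y)\,dF_*(y)$, uniformly in $i$. By (15), thresholding the degrees identifies the ball $B_r$ of every node with probability $1-o(1)$. With probability $1-o(1)$, some node lies in $B_0$ and each other ball holds at least $n/(2d)$ nodes.

Let $i$ be the first node in $B_0$. Given the true ball memberships and $z_i$, its edges to the nodes in $B_r$ are i.i.d. Bernoulli$(\Psi_r(z_i))$. Their averages determine $z_i$ to within $O_P(n^{-1/2})=o_P(h)$. So the decoder outputs a pair $O=(t,a)$ with $a=\omega_t$ with probability $1-o(1)$, uniformly in $\omega$.

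*A private network does not.* We use a comparison of the kind in Karwa and Vadhan (2018). Suppose $\omega,\omega'$ differ in one coordinate. Then $F_\omega$ and $F_{\omega'}$ share a mixture component of weight $1-\varrho$. Given the latent vectors, the probability of any output event changes by a factor of at most $e^\varepsilon$ when one vector changes. Switching the law of one node therefore changes that probability by a factor of at most
$$\frac{1+\varrho(e^\varepsilon-1)}{1-\varrho(1-e^{-\varepsilon})}\le e^{4/N}.$$
Switching all $N$ nodes costs a factor of at most $e^4$.

Apply the decoder to the private release. For each $t$ and each value of the other coordinates $\omega_{-t}$,
$$\frac1M\sum_aP_{\omega_{-t},a}\big(O=(t,a)\big)\le\frac{e^4}M\cdot\frac1M\sum_{a'}P_{\omega_{-t},a'}\big(O\in\{t\}\times[M]\big).$$
Average over $\omega_{-t}$ and sum over $t$. For uniformly random $\omega$, the decoder names an occupied ball with probability at most $e^4/M$. So for some $\omega$, the total variation distance is at least $1-e^4/M-o(1)$. Since $M$ is arbitrary, (c) follows. ∎

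## G Proof of Proposition 1

We use sample-and-aggregate (Nissim et al., 2007). Let $\mathsf d$ be the bounded Lipschitz distance, minimized over the group. It is a pseudometric bounded by 2. Take $T=\lfloor\sqrt N\rfloor$ disjoint blocks of $T$ nodes. Run the estimator on each induced subnetwork, and let $\nu_t$ be the empirical law of its output on block $t$. Then $\mathbb E\,\mathsf d(\nu_t,F)\to0$.

Enumerate the finitely supported distributions with rational atoms and weights. Among the first $N$, select $\hat\nu$ with probability proportional to $\exp\{-\frac\varepsilon4\sum_t\mathsf d(\nu,\nu_t)\}$. One node affects at most one block, so this exponential mechanism (McSherry and Talwar, 2007) is node $\varepsilon$-differentially private.

The selected average distance exceeds the smallest one by $O_P(\log N/(\varepsilon T))$. The candidates become dense, so the triangle inequality gives $\mathsf d(\hat\nu,F)=o_P(1)$.

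Release a network generated from $N$ independent draws from $\hat\nu$. Weak convergence to a continuous CDF is uniform, which together with Lemma H.3 gives the CDF claim. Motif kernels are bounded, continuous and invariant under the group, and motif densities have variance $O(1/N)$. This gives the motif claim. ∎

## H Supporting lemmas

**Lemma H.1** (Tu et al., 2016, Lemma 5.4). *For $X,X'\in\mathbb R^{n\times p}$,*
$$2(\sqrt2-1)\,\lambda_{\min}(X^\top X)\min_{Q\in O(p)}\|X'Q-X\|_F^2\le\|X'X'^\top-XX^\top\|_F^2 .$$
*Also, by first-order optimality, $X^\top X'Q$ is symmetric at a minimizer.*

**Lemma H.2** (after Beck and Fiala, 1981). *Suppose every column of a matrix $\Phi$ has $\ell_1$ norm at most $t$. In polynomial time, each coordinate of any vector $u$ can be rounded up or down to give an integer vector $\bar u$ with $\|\Phi(\bar u-u)\|_\infty\le t$.*

*Proof.* Call a row heavy if its absolute entries on the fractional coordinates sum to more than $t$. There are fewer heavy rows than fractional coordinates. Move those coordinates in the common kernel of the heavy rows until one becomes an integer, and repeat. A row's value is unchanged while it is heavy, and changes by at most $t$ afterwards. ∎

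**Lemma H.3** (Boucheron et al., 2005, Sections 3 and 5). *Let $F_N$ be the empirical law of $N$ i.i.d. draws from $F$, and let $B$ range over a class of sets of fixed VC dimension. Then $\mathbb E\sup_B|F_N(B)-F(B)|\le C/\sqrt N$. With probability at least $1-1/N$, every $B$ satisfies $F_N(B)\le2F(B)+C\log N/N$.*

**Lemma H.4** (Vershynin, 2018, Corollary 4.4.8). *Consider a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by 1. Its operator norm is at most $C\sqrt N$ with probability at least $1-4e^{-N}$.*
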